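# A Short Convergence Proof for Improved Dual Networks on Assignment Problems With a Unique Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hu and Wang proved that, for an $n\times n$ assignment problem with a unique solution, their continuous-time and discrete-time improved dual networks have stable equilibria and outputs that converge globally to the solution. Their conditions are that a parameter $q>0$ does not exceed a threshold $q^*$ and, in discrete time, that the step size is below $1/n$. This brief gives one elementary, self-contained proof for both networks under the same conditions. An equilibrium is written down from shortest-path lengths, and convergence follows from a scalar inequality for the activation function. No relaxed program, duality theorem, or invariance principle is used. For $n\ge2$, the same construction shows that the discrete-time output converges for all positive step sizes below $(q+q^*)/(2(n-1)q)$.**

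***Index Terms*— Assignment problem, dual neural network, global convergence, Lyapunov stability, shortest paths.**

## I. Introduction

The assignment problem asks for a cheapest one-to-one matching of $n$ entities with $n$ slots. Several recurrent neural networks have been designed for it (e.g., [1], [2]). The two networks of Hu and Wang [3], derived from the improved dual neural network (IDNN) of [4], need only $2n$ neurons and constant parameters. The main result of [3, Ths. 2 and 3] is that both are stable and find the optimal assignment from every initial state, provided that the optimum is unique and that a parameter $q$ and the step size are small enough.

The proof in [3] passes through a quadratic programming (QP) problem. It shows that the optimal assignment solves the QP problem, and then that the networks solve it too. Both halves belong to general theories. The first is the exact regularization of linear programs [5], for which the sharp threshold is given in [6]. The second is the convergence of dual gradient methods, studied for linearized Bregman iterations [7], [8] and for regularized optimal transport [9].

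In this brief, we show that the QP problem can be left out. It is enough to exhibit one state whose output is the optimal assignment. Because the activation function saturates, this amounts to solving a system of difference inequalities, and the bound on $q$ in [3] says exactly that the system has no negative cycle. One short argument then covers both networks.

The individual tools are not new. Solving difference inequalities by shortest paths is classical [10, Sec. 8.2], and the same device underlies Rockafellar's construction of potentials from cyclic monotonicity [11]. The discrete-time distance estimate is the one in [3], where the method is credited to [12]. The last step is the usual argument for Fejér monotone sequences [13, Ch. 5]. Our extension to larger steps uses the margin idea of the perceptron proof [14], which has also been applied to large-step gradient descent in classification [15]. Every step needed here is proved below.

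## II. Problem Formulation

Given real costs $c_{ij}$, the problem is

$$\text{minimize}\quad \sum_{i=1}^n c_{i\pi(i)}\quad\text{over all permutations }\pi\text{ of }\{1,\dots,n\}. \tag{1}$$

As in [3], we assume throughout that (1) has a unique solution. After renumbering the slots, this solution is the identity permutation, and its assignment matrix is the identity matrix $\mathbf I$.

Let $m(\pi)$ be the number of indices moved by $\pi$, and define

$$q^*=\min_{\pi\ne\mathrm{id}}\ \frac1{m(\pi)}\sum_{i=1}^n\big(c_{i\pi(i)}-c_{ii}\big) \tag{2}$$

with $q^*=+\infty$ if $n=1$. Uniqueness gives $q^*>0$. If $\mathbf P$ is the matrix of $\pi$, the Frobenius product $\langle\mathbf I,\mathbf I-\mathbf P\rangle$ equals $m(\pi)$. Hence $q^*$ is precisely the upper bound on $q$ in [3, eq. (3)].

## III. Two Networks

### A. Architecture

Fix $q>0$, and let $g(s)=\min\{1,\max\{0,s\}\}$. A state $\mathbf z=(\mathbf u,\mathbf v)\in\mathbb R^{2n}$ determines the inputs and outputs

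$$s_{ij}(\mathbf z)=u_i+v_j-c_{ij}/q,\qquad x_{ij}(\mathbf z)=g\big(s_{ij}(\mathbf z)\big).$$

(We follow the vector form in [3]; its scalar output equations omit the division by $q$.) Let $\mathbf A$ be the linear map that sends an $n\times n$ matrix to its $n$ row sums followed by its $n$ column sums, and put $\mathbf F(\mathbf z)=\mathbf A\mathbf x(\mathbf z)-\mathbf 1_{2n}$. The continuous-time network is

$$\tau\,\frac{d\mathbf z}{dt}=-\mathbf F(\mathbf z),\qquad \tau>0 \tag{3}$$

and the discrete-time network is

$$\mathbf z(k+1)=\mathbf z(k)-\beta\,\mathbf F(\mathbf z(k)),\qquad \beta>0. \tag{4}$$

Since $\mathbf F$ is globally Lipschitz, (3) has a unique solution for all $t\ge0$ from every initial state. Renumbering the slots only permutes the variables $v_j$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The Cauchy–Schwarz inequality, applied to each row and column of a matrix $\mathbf e$, gives

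$$\|\mathbf A\mathbf e\|^2\le 2n\|\mathbf e\|^2 \tag{5}$$

with equality for constant matrices. So the condition $\beta<2/\lambda_{\max}(\mathbf A^T\mathbf A)$ of [3] is the same as $\beta<1/n$.

### B. Comparison With Existing Proofs

The proof in [3] establishes the equivalence of four optimization problems, using the Birkhoff–von Neumann theorem and variational inequalities. It quotes [4, Th. 2] to connect the equilibria with the QP solution, and [4, Th. 4] for the continuous-time case. The discrete-time case is finished by LaSalle's invariance principle.

The shortest alternative that we know how to assemble from the literature treats (3) and (4) as the gradient flow and gradient descent for the dual of the QP problem, as in [7]. This makes the dynamics routine. However, one must still obtain Lagrange multipliers, recover the QP solution from them, and identify that solution with the optimal assignment. The last step is [6, Prop. 3.1], which again uses the Birkhoff–von Neumann theorem. The Bregman-distance analysis of [8] also ends at the regularized solution, so it needs the same identification.

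In the present proof, Lemma 1 replaces all of these optimization steps. Table I summarizes the comparison.

**TABLE I. Ingredients of the Proofs**

| | Optimality of the limit | Existence of an equilibrium | Convergence |
|---|---|---|---|
| Proof in [3] | Birkhoff–von Neumann theorem, variational inequalities | [4, Th. 2] | [4, Th. 4], LaSalle's principle |
| Dual gradient route | Birkhoff–von Neumann theorem, exact regularization | QP duality | Theory of gradient methods |
| This brief | Shortest paths (Lemma 1) | The same lemma | A scalar inequality, compactness |

## IV. Stability and Convergence Results

### A. Preliminaries

*Definition 1:* A state $\mathbf z^*$ is an *equilibrium* of either network if $\mathbf F(\mathbf z^*)=\mathbf 0$. It is *stable in the sense of Lyapunov* if, for every $\epsilon>0$, all trajectories that start sufficiently near $\mathbf z^*$ stay within distance $\epsilon$ of it.

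Every state with output $\mathbf I$ is an equilibrium, since the rows and columns of $\mathbf I$ sum to one.

*Lemma 1:* If $0<q\le q^*$, there is a state with $s_{ii}=1$ for all $i$ and $s_{ij}\le0$ for all $i\ne j$. In particular, its output is $\mathbf I$.

*Proof:* In the complete directed graph on $\{1,\dots,n\}$, give the arc from $i$ to $j\neq i$ the length

$$\ell_{ij}=(c_{ij}-c_{ii})/q-1.$$

A simple cycle with $m$ arcs defines a permutation that moves $m$ indices, so by (2) its length is at least $m(q^*/q-1)\ge0$. Deleting cycles therefore never lengthens a walk. Hence, among the walks that end at $j$ (starting anywhere, and possibly having no arcs), there is a shortest one. Call its length $d_j$. Appending an arc to a walk shows that $d_j\le d_i+\ell_{ij}$. Set

$$u_i=1+c_{ii}/q-d_i,\qquad v_j=d_j.$$

Then $s_{ii}=1$, and $s_{ij}=d_j-d_i-\ell_{ij}\le0$ for $i\ne j$. ∎

### B. Main Results

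The following theorem contains Theorems 2 and 3 of [3].

*Theorem 1:* Suppose that (1) has a unique solution and $0<q\le q^*$. Consider network (3) with any $\tau>0$, or network (4) with $0<\beta<1/n$. Every equilibrium is stable in the sense of Lyapunov. From every initial state, the state converges to an equilibrium and the output converges to the optimal assignment $\mathbf I$.

*Proof:* Let $\mathbf z^*$ be any equilibrium, and put $\mathbf e=\mathbf x(\mathbf z)-\mathbf x(\mathbf z^*)$, so that $\mathbf F(\mathbf z)=\mathbf A\mathbf e$. Since $g$ is nondecreasing and 1-Lipschitz, $(a-b)(g(a)-g(b))\ge(g(a)-g(b))^2$ for all real $a,b$. Thus

$$(\mathbf z-\mathbf z^*)^T\mathbf F(\mathbf z)=\sum_{i,j}\big(s_{ij}(\mathbf z)-s_{ij}(\mathbf z^*)\big)e_{ij}\ \ge\ \|\mathbf e\|^2. \tag{6}$$

By (5) and (6), the function $V=\|\mathbf z-\mathbf z^*\|^2$ satisfies, along (3) and (4) respectively,

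$$\begin{aligned}
\frac{dV}{dt}&=-\frac2\tau(\mathbf z-\mathbf z^*)^T\mathbf F(\mathbf z)\le-\frac2\tau\|\mathbf e\|^2,\\
V(k+1)-V(k)&=-2\beta(\mathbf z-\mathbf z^*)^T\mathbf F(\mathbf z)+\beta^2\|\mathbf A\mathbf e\|^2\le-2\beta(1-n\beta)\|\mathbf e\|^2.
\end{aligned} \tag{7}$$

So in both networks, *the distance to any equilibrium never increases*. This proves stability.

Now take $\mathbf z^*$ from Lemma 1, so that $\mathbf e=\mathbf x(\mathbf z)-\mathbf I$, and fix a trajectory. It is bounded by (7), so the continuous function $\|\mathbf x(\mathbf z)-\mathbf I\|$ attains its minimum over the closure of the trajectory at some point $\bar{\mathbf z}$. This minimum is zero, for otherwise (7) would eventually make $V$ negative. Hence $\mathbf x(\bar{\mathbf z})=\mathbf I$, and $\bar{\mathbf z}$ is an equilibrium. The distance from the state to $\bar{\mathbf z}$ is then nonincreasing and has infimum zero. Therefore the state tends to $\bar{\mathbf z}$, and the output tends to $\mathbf I$. ∎

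The main result of [3] is now proved in full. Applying Theorem 1 to constant trajectories shows that every equilibrium has output $\mathbf I$, so [3, Lemma 3] follows as a by-product.

The range of $q$ cannot be enlarged, in agreement with [6]. Indeed, for every state and every permutation $\pi$, the variables $u_i$ and $v_j$ cancel in

$$\sum_i\big(s_{ii}-s_{i\pi(i)}\big)=\frac1q\sum_i\big(c_{i\pi(i)}-c_{ii}\big). \tag{8}$$

If the outputs of some sequence of states tend to $\mathbf I$, then $\liminf s_{ii}\ge1$ and $\limsup s_{ij}\le0$ for $i\ne j$. The right side of (8) is then at least $m(\pi)$ for every $\pi$, which means $q\le q^*$.

The range of $\beta$ can be enlarged if only convergence of the output is required. It is observed in [3] that steps beyond $1/n$ work in practice, and Lemma 1 yields a guarantee of this kind.

*Theorem 2:* Suppose that (1) has a unique solution, $n\ge2$, $0<q\le q^*$, and

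$$0<\beta<\frac{q+q^*}{2(n-1)q}. \tag{9}$$

Then the output of (4) converges to $\mathbf I$ from every initial state.

*Proof:* Put $\rho=q^*/q$ and $\mu=(\rho-1)/2\ge0$. Take the state that Lemma 1 gives for the parameter value $q^*$, multiply it by $\rho$, and subtract $\mu$ from each $u_i$. For the parameter value $q$, the resulting state $\mathbf z^*$ has inputs

$$s^*_{ii}=\rho-\mu=1+\mu,\qquad s^*_{ij}\le-\mu\quad(i\ne j).$$

For any state $\mathbf z$, let $\mathbf e=\mathbf x(\mathbf z)-\mathbf I$. If $e_{ij}>0$, then $i\ne j$ and $s_{ij}\ge e_{ij}$. If $e_{ij}<0$, then $i=j$ and $s_{ii}\le1+e_{ii}$. Since $|e_{ij}|\le1$, in all cases

$$(s_{ij}-s^*_{ij})\,e_{ij}\ \ge\ e_{ij}^2+\mu|e_{ij}|\ \ge\ (1+\mu)e_{ij}^2.$$

Thus the lower bound in (6) improves to $(1+\mu)\|\mathbf e\|^2$.

In each row of $\mathbf e$, the diagonal entry is nonpositive and the others are nonnegative. Hence

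$$\Big(\sum_j e_{ij}\Big)^2\le\max\Big\{e_{ii}^2,\ \Big(\sum_{j\ne i}e_{ij}\Big)^2\Big\}\le(n-1)\sum_je_{ij}^2.$$

The same holds for columns, so $\|\mathbf A\mathbf e\|^2\le2(n-1)\|\mathbf e\|^2$. The second line of (7) becomes

$$V(k+1)-V(k)\le-2\beta\big(1+\mu-(n-1)\beta\big)\|\mathbf e(k)\|^2.$$

Condition (9) says that $(n-1)\beta<1+\mu$. Summing over $k$ gives $\sum_k\|\mathbf e(k)\|^2<\infty$, so $\mathbf e(k)\to\mathbf 0$. ∎

## V. Illustrative Examples

*Example 1:* Let $n=2$, $c_{11}=c_{22}=0$, and $c_{12}=c_{21}=1$, so that $q^*=1$. Take any $q\in(0,1]$, and let $\beta=(q+1)/(2q)$, the endpoint in (9). At $\mathbf z=\mathbf 0$, all four outputs are 0, so the next state is $\beta\mathbf 1_4$. There all four outputs are 1, so the state returns to $\mathbf 0$. The output oscillates forever. Hence the bound (9) is sharp for $n=2$.

*Example 2:* Sorting distinct numbers, indexed so that $r_1<\dots<r_n$ with $n\geq2$, corresponds to the costs $c_{ij}=r_i(n+1-j)$. Let $\Delta=\min_i(r_{i+1}-r_i)$. The sequence $r_i-i\Delta$ is nondecreasing, so the rearrangement inequality gives

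$$\sum_i\big(c_{i\pi(i)}-c_{ii}\big)=\sum_ir_i\big(i-\pi(i)\big)\ge\Delta\sum_i i\big(i-\pi(i)\big)=\frac\Delta2\sum_i\big(i-\pi(i)\big)^2\ge\frac\Delta2\,m(\pi).$$

Exchanging a closest pair gives equality. Hence $q^*=\Delta/2$.

For the ten numbers in [3, Example 2], with position weights $10,9,\dots,1$, the closest pair is $7.5$ and $7.6$, so $q^*=0.05$. The value $q=0.1$ used there exceeds this threshold. In view of (8), the permutation matrix reported there is presumably the rounded output.

## VI. Conclusion

For assignment problems with a unique solution, we proved the stability and global convergence of both IDNNs over the full range in [3], namely $0<q\le q^*$ and, in discrete time, $0<\beta<1/n$. The proof consists of one shortest-path construction and one distance estimate. For $n\ge2$, the same tools give convergence of the discrete-time output over the wider range (9).

Theorem 2 makes no claim about Lyapunov stability, and we have shown its bound to be sharp only for $n=2$. Also, $q^*$ depends on the unknown optimum, so choosing the parameters in advance still requires a lower bound on it, such as the one in Example 2.
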